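# Network-Size-Independent Convergence of Iteratively Linearized Distributed ADMM under Uniform Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes consensus ADMM for multi-agent problems with convex costs and non-convex local constraints that are re-linearized at every round. The existing guarantee for this method assumes that its multipliers stay small enough for the strong convexity of the cost to outweigh the curvature of the constraints. We remove both the strong convexity and the multiplier assumption, without changing the iteration. Instead, we require bounded local costs, smooth constraint models, uniform constraint qualifications, a nearly feasible start and a large fixed penalty. Under a Robinson-type condition, we bound the multipliers and the consensus error of every agent at every round. Under an additional transversality condition, implied by linear independence of the active constraints, all limit points are KKT points and a root-mean-square KKT residual $\tau$ is reached in $O(\tau^{-2})$ rounds. For semialgebraic data, the iterates converge. On networks of subexponential growth, the penalty threshold and these bounds do not depend on the number of agents. Under suitable regularity, the results cover three distributed covariance steering methods.

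## I. Introduction

A distributed planner for a large team should have parameters that need no retuning as agents are added. Its safety errors should also be controlled at each agent, since one large error can cause a collision even when the average is small. Both properties are difficult to establish under non-convex collision avoidance constraints.

Saravanos, Balci, Abdul, Bakolas and Theodorou [1] recently proposed three distributed covariance steering (DCS) methods built on the Alternating Direction Method of Multipliers (ADMM). These use full-covariance (FCC), partial-covariance (PCC) and mean (MC) consensus. In every round, each agent convexifies its safety constraints, solves one convex problem and averages with its neighbors. Theorem 1 of [1] asserts convergence to KKT points when the strong convexity modulus of the cost dominates the multiplier-weighted curvature of the constraints, both at a KKT point and at every iteration.

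This hypothesis is restrictive in three ways. It concerns multipliers that are unknown before the method is run. It makes the Lagrangian of the KKT point convex, so that point must be a global minimizer. Finally, it requires strong convexity in an agent's copies of its neighbors' controls, on which the DCS costs do not depend. This article gives a convergence theory for the same iteration that has none of these requirements and is uniform in the size of the team.

### A. Related Work

**ADMM with Non-Convex Constraints.** The standard analyses [2], [3] control the dual variables through a smooth block, which is unavailable in constrained consensus problems. The two-level method of Sun and Sun [4] reaches accuracy $\tau$ in $O(\tau^{-4})$ iterations, or $O(\tau^{-3})$ under an additional assumption. Pan [5] obtains $O(\tau^{-3})$ for a single-loop interior-point ADMM under a uniform Mangasarian–Fromovitz condition, with constants polynomial in the number of blocks. Both methods increase their penalties. With a fixed penalty, Harwood [6] proves local convergence, and Zhang, Pu and Luo [7] obtain $O(\tau^{-2})$ for a smoothed method with convex constraints.

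Closest to our work is that of Lin, Yang, Chen and Ma [8]. They prove $O(\tau^{-2})$ complexity for fixed-penalty ADMM under a subtransversality condition, and whole-sequence convergence under the Kurdyka–Łojasiewicz (KL) property. They allow non-convex objectives and need regularity only at KKT points. However, their model has one fixed prox-regular set and a finite Lipschitz composite term, whereas ours has a hard consensus constraint and local sets that change at every round. Their penalty threshold is also established for a fixed instance, without uniformity in the dimension.

**Locality and Proof Techniques.** Shin, Anitescu and Zavala [9] show that sensitivities of graph-structured programs decay exponentially near a regular solution. We need to localize an entire run, which may start far from any solution. For this, we combine exponential weights in the spirit of Combes and Thomas [10] with the contraction mechanism of Douglas–Rachford splitting for transversal sets [11]. Our Lyapunov function adds residual terms to the augmented Lagrangian, as does that of [8]. Relation (R2) below perturbs the monotonicity inequality of He and Yuan [12], and the finite-length argument follows [13].

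### B. Contributions

For bounded convex local costs, smooth constraint models, nearly feasible starts and a large fixed penalty, we establish the following.

1. Under a uniform Robinson condition, we **bound the multipliers and consensus error of every agent**, with constants independent of the number of agents $N$ on networks of subexponential growth.
2. Under an additional transversality condition, we prove **stationarity of all limit points and $O(\tau^{-2})$ complexity** for the root-mean-square residual, with a threshold and constants that are likewise independent of $N$. For semialgebraic data, the iterates converge.
3. Under linear independence of the active constraints, we obtain **convergence of all three DCS methods**. For FCC-DCS, which [1] analyzes only with a fixed convex approximation, this requires non-degenerate covariances and a specific choice of approximation points.
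4. We show by examples that the large penalty, the restriction on the start and the dependence on network growth cannot be dropped.

**Paper Organization.** Section II states the problem and the method. Section III contains the analysis, and Section IV applies it to DCS. Section V gives the examples, and Section VI concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$. For a vector with one block $a_i$ per agent, $\|a\|_\infty=\max_i\|a_i\|$. For a sequence, $\Delta a^\ell=a^\ell-a^{\ell-1}$. The symbol $\partial$ denotes the limiting subdifferential.

## II. Problem Statement

Section II-A describes the network, Section II-B the local data, and Section II-C the problem and the iteration.

### A. Agent Topology and Consensus

Each agent $i\in\{1,\dots,N\}$ holds a vector $x_i$ whose entries are copies of some global coordinates. Let $x=(x_i)_i\in\mathbb R^n$, and let $S$ be the subspace on which all copies of each coordinate agree. The orthogonal projector $P$ onto $S$ averages the copies. We set $Q=I-P$.

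Two agents are *adjacent* if they hold copies of a common coordinate. Let $d(i,j)$ be the resulting graph distance. Distinct components evolve independently, so we take the graph to be connected. We fix a finite *growth function* $W$ satisfying
$$W(t)\ge\max_i\sum_j\exp(-t\,d(i,j)),\qquad t>0 .$$

The choice $W\equiv N$ is always valid. If every ball of radius $k$ contains at most $g(k)$ agents, with $g$ subexponential, one can take $W(t)=\sum_kg(k)\exp(-tk)$, which does not depend on $N$. This includes bounded-range interaction among agents of bounded density in the plane or in space.

### B. Costs and Constraints

Agent $i$ has a cost $\varphi_i=f_i+\psi_i$. Here $f_i$ is convex and smooth, and $\psi_i$ is proper, closed and convex. The term $\psi_i$ may encode equalities and conic constraints. We fix a subspace $E_i$ such that $\psi_i(x_i+p_i)=\psi_i(x_i)$ for all $x_i$ and all $p_i\in E_i$. Let $E=\prod_iE_i$, and let $\varphi,f,\psi$ denote the sums over agents.

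Agent $i$ also has finitely many continuous constraints $c_m(x)\le0$, $m\in M_i$, depending only on $x_i$. Each comes with a convex model $\hat c_m(\cdot\,;x)$ built at $x$, which likewise involves only block $i$. A convex constraint is its own model, and a concave constraint is modeled by its linearization.

Neighbors may store the same constraint, as happens for collision avoidance. We therefore partition the constraints into *classes*. Members of a class agree on $S$ and belong to equal or adjacent agents.

For a fixed $\delta>0$, define
$$X_i=\{x_i\in\operatorname{dom}\varphi_i:\ c_m(x)\le0,\ m\in M_i\},\qquad X=\prod_iX_i,$$
$$F=X\cap S,\qquad\Omega=\{x\in X:\|Qx\|_\infty\le\delta\}.$$

### C. Problem Formulation and Method

**Problem 1** *(Non-Convex Consensus Problem):* Minimize $\varphi(x)$ over $x\in F$.

Starting from $x^0\in X$, $z^0=Px^0$ and $y^0\in S^\perp$, the method performs
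$$\begin{aligned}
x_i^{\ell+1}&=\operatorname*{argmin}_{x_i}\Big\{\varphi_i(x_i)+\tfrac\rho2\|x_i-z_i^\ell+y_i^\ell/\rho\|^2:\ \hat c_m(x;x^\ell)\le0,\ m\in M_i\Big\},\\
z^{\ell+1}&=Px^{\ell+1},\qquad y^{\ell+1}=y^\ell+\rho(x^{\ell+1}-z^{\ell+1}).
\end{aligned}\tag{1}$$

This is the iteration of [1, Sec. VI], with our $z$ standing for their $\bar C\bar z$. Variables not subject to consensus are minimized out and absorbed into $\psi_i$. We write $r^\ell=Qx^\ell$, and $\lambda^{\ell+1}\ge0$ denotes any Lagrange multiplier vector of the subproblems in (1).

**Definition 1** *(KKT Residual):* For $x\in\Omega$, $y\in S^\perp$ and $\lambda\ge0$, let
$$R(x,y,\lambda)^2=\|Qx\|^2+\operatorname{dist}^2\Big(0,\ \partial\varphi(x)+\sum_m\lambda_m\nabla c_m(x)+y\Big)+\sum_m\lambda_m|c_m(x)|.$$
The triple is a KKT point if $R=0$. We set $R_\ell=R(x^\ell,y^\ell,\lambda^\ell)$.

## III. Convergence Analysis

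Section III-A states the assumptions. Section III-B bounds the iterates agent by agent and then constructs a Lyapunov function. Section III-C proves the main theorem.

### A. Assumptions

All four assumptions concern the problem data only.

**Assumption 1** *(Costs):* The set $\Omega$ is bounded and each $\nabla f_i$ is $L$-Lipschitz, with $L>0$. There are $H\in(0,\infty)$ and $G\in(0,\infty]$ such that
$$\varphi_i(x_i')-\varphi_i(x_i)\le\min\{H,\ G\|x_i'-x_i\|\}\qquad\text{for all }x_i,x_i'\in X_i.$$

The value $G=\infty$ means that no Lipschitz bound is assumed. Since $\varphi_i$ is closed and bounded on $X_i$, the set $X_i$ is closed and $\Omega$ is compact.

**Assumption 2** *(Constraint Models):* Let $m\in M_i$ and $x\in\Omega$. The model $\hat c_m(\cdot\,;x)$ is finite and convex, $\|\nabla c_m(x)\|\le L$, and for all $x'$,
$$\begin{gathered}
0\le\hat c_m(x';x)-c_m(x')\le\tfrac L2\|x_i'-x_i\|^2,\\
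|c_m(x')-c_m(x)-\langle\nabla c_m(x),x'-x\rangle|\le\tfrac L2\|x_i'-x_i\|^2.
\end{gathered}\tag{2}$$
If also $x'\in\Omega$, then $\hat c_m(\cdot\,;x)$ is differentiable at $x'$ and
$$\max\{\|\nabla\hat c_m(x';x)-\nabla c_m(x')\|,\ \|\nabla c_m(x')-\nabla c_m(x)\|\}\le L\|x_i'-x_i\|.\tag{3}$$

**Assumption 3** *(Uniform Robinson Condition):* There is $\kappa\ge1$ with the following property. For each $x\in\Omega$ and each $e$ with $\|e\|_\infty\le\delta$, some $p\in e+S$ satisfies
$$\|p\|_\infty\le\kappa\delta,\qquad x+p\in\operatorname{dom}\varphi,\qquad\hat c_m(x+p;x)\le-\delta\quad\text{for all }m.$$

**Assumption 4** *(Uniform Transversality):* There is $\sigma\ge1$ with the following property. Let $x\in\Omega$, and let $J$ be a set of constraints with $c_m(x)\ge-\delta$, containing at most one from each class. Then some $p\in E$ satisfies
$$x+p\in S,\qquad\|p\|\le\sigma\|Qx\|,\qquad\langle\nabla c_m(x),p\rangle=0\quad\text{for }m\in J.$$

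The last two assumptions follow from the linear independence constraint qualification (LICQ) for the centralized problem.

**Proposition 1** *(LICQ Suffices):* Let Assumptions 1–2 hold, with $E+S=\mathbb R^n$. Suppose that at each point of $F$ the active constraints, one per class, have linearly independent derivatives on $E\cap S$. Then Assumptions 3–4 hold for all sufficiently small $\delta$.

*Proof.* Let $x\in F$, and let $J$ consist of active constraints from distinct classes. The map
$$p\mapsto\big(Qp,\ (\langle\nabla c_m(x),p\rangle)_{m\in J}\big)$$
sends $E$ onto $S^\perp\times\mathbb R^J$. Members of a class have the same derivative along $S$ at $x$. Hence some $\bar p\in E\cap S$ satisfies $\langle\nabla c_m(x),\bar p\rangle=-2$ for every active $m$.

The compact set $\Omega$ shrinks to $F$ as $\delta\downarrow0$. By continuity and a finite cover of $F$, there are $\delta_0,A>0$ such that the following holds for all $x\in X$ with $\|Qx\|_\infty\le\delta_0$, and for the constraints with $c_m(x)\ge-\delta_0$:

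- the maps above have right inverses of norm at most $A$;
- some $\bar p\in E\cap S$ with $\|\bar p\|\le A$ satisfies $\langle\nabla c_m(x),\bar p\rangle\le-1$ for all these $m$.

The first property gives Assumption 4. For Assumption 3, enlarge $A$ so that every $e$ admits $e'\in E\cap(e+S)$ with $\|e'\|\le A\|e\|_\infty$. Take $p=e'+(2+LA)\delta\bar p\in E$. By (2), $\hat c_m(x+p;x)\le-2\delta+O(\delta^2)$ if $c_m(x)\ge-\delta_0$, and $\hat c_m(x+p;x)\le-\delta_0+O(\delta)$ otherwise. Both bounds are below $-\delta$ for small $\delta$. ∎

### B. Intermediate Lemmas

Assumptions 1–3 hold throughout this subsection. When Assumption 4 is not imposed, we set $\sigma=1$. Define
$$\theta=\ln\Big(1+\frac1{2\kappa+2}\Big),\qquad\Lambda^2=8\kappa^2W(\theta),\qquad\gamma=\frac1{32\Lambda^2},\qquad B=84\Lambda^2\sqrt{W(\gamma)}.$$
Then $\gamma\le1/(2\kappa+3)\le\theta\le\ln2$. The size of the steps will be governed by
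$$\varepsilon=\max\Big\{\min\{\sqrt{H/\rho},\,G/\rho\},\ \|r^0\|_\infty,\ \|y^0\|_\infty/\rho\Big\}.\tag{4}$$
By Assumption 1,
$$\rho^{-1}\big(\varphi_i(x_i')-\varphi_i(x_i)\big)\le\varepsilon(\|x_i'-x_i\|+\varepsilon),\qquad x_i,x_i'\in X_i.\tag{5}$$

Set $\eta=8(\kappa+1)LB\varepsilon+L/\rho$. We suppose that $\rho\ge1$ and
$$12B^2\varepsilon\le\delta,\qquad L(4B\varepsilon+16B^2\varepsilon^2)\le\delta,\qquad\eta\le\min\Big\{\frac1{16B^2},\frac1{160\Lambda^2\sigma^2}\Big\}.\tag{6}$$
In particular, $\eta\le\gamma/2$.

We use the scaled variables $u^\ell=y^\ell/\rho$, $\nu^\ell=\lambda^\ell/\rho$ and $s^\ell=z^\ell-u^\ell$, together with
$$n^{\ell+1}:=s^\ell-x^{\ell+1}=-\Delta z^{\ell+1}-u^{\ell+1}=-(u^\ell+r^\ell)-\Delta x^{\ell+1}.\tag{7}$$

**Localized norms.** Fix an agent $i$ and put $\chi_j=\exp(-\gamma d(i,j))$. For each global coordinate $\alpha$, let $\omega_\alpha$ be the largest $\chi_j$ among the agents holding $\alpha$. Define
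$$\langle a,b\rangle_{(i)}=\sum_j\ \sum_{\alpha\text{ held by }j}\omega_\alpha a_{j\alpha}b_{j\alpha}.$$
All copies of a coordinate have the same weight, so $P$ and $Q$ remain orthogonal projectors for this inner product. If $j$ holds $\alpha$, then $(1-\gamma)\omega_\alpha\le\chi_j\le\omega_\alpha$. Consequently,
$$\|a_i\|^2\le\sum_j\chi_j\|a_j\|^2\le\|a\|_{(i)}^2\le2\sum_j\chi_j\|a_j\|^2\le2W(\gamma)\|a\|_\infty^2.\tag{8}$$

**Lemma 1** *(Localized Correction):* If $x\in\Omega$ and $\|e\|_\infty\le\delta/2$, then some $p\in e+S$ satisfies $x+p\in X$ and $\|p\|_{(i)}\le\Lambda\|e\|_{(i)}$ for every $i$.

*Proof.* Assume $e\ne0$ and let $t_j=\max_k\exp(-\theta d(j,k))\|e_k\|>0$. For adjacent $j,k$, we have $|t_j-t_k|\le t_j/(2\kappa+2)$. Write $tv$ for the vector with blocks $t_jv_j$. Since $P$ averages over adjacent agents,
$$\|(Q(tv))_j\|\le\frac{t_j\|v_j\|}{2\kappa+2},\qquad v\in S.\tag{9}$$

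We construct vectors $e^h$ with $\|e_j^h\|\le2^{-h}t_j$, starting from $e^0=e$. Put $a_j^h=2^{-h}t_j/\delta$. Apply Assumption 3 at $x$ to the vector with blocks $e_j^h/a_j^h$. This gives $p^h$ such that
$$a^hp^h=e^h+a^hv^h,\qquad v^h\in S,\qquad\|v^h\|_\infty\le(\kappa+1)\delta.$$
By (9), $e^{h+1}=-Q(a^hv^h)$ satisfies the required bound. Moreover, $a^hp^h\in e^h-e^{h+1}+S$.

Thus $p=\sum_{h\ge0}a^hp^h$ lies in $e+S$ and satisfies $\|p_j\|\le2\kappa t_j$. The points $x_j$ and $x_j+p_j^h$ belong to the closed convex subset of $X_j$ on which $\hat c_m(\cdot\,;x)\le0$ for all $m\in M_j$. Since $\sum_ha_j^h\le1$, so does $x_j+p_j$.

Finally, (8) and $\chi_j\le\exp(\theta d(j,k))\chi_k$ give
$$\|p\|_{(i)}^2\le8\kappa^2\sum_{j,k}\chi_j\exp(-2\theta d(j,k))\|e_k\|^2\le8\kappa^2W(\theta)\|e\|_{(i)}^2.\qquad∎$$

**Lemma 2** *(One Round):* Suppose that $x^\ell\in\Omega$ and $\|r^\ell\|_\infty,\|u^\ell\|_\infty\le B\varepsilon$. Then $x^{\ell+1}\in X$ and $\lambda^{\ell+1}$ exist. For every agent $j$ and every $x_j'\in X_j$,
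$$\|\Delta x_j^{\ell+1}\|\le4B\varepsilon,\qquad\sum_{m\in M_j}\nu_m^{\ell+1}\le8(\kappa+1)B\varepsilon\le\eta/L,\tag{10}$$
$$\langle n_j^{\ell+1},x_j'-x_j^{\ell+1}\rangle\le\gamma\|x_j'-x_j^{\ell+1}\|^2+3\varepsilon^2/\gamma.\tag{11}$$

*Proof.* Each subproblem is closed and strongly convex, and Assumption 3 with $e=0$ supplies a Slater point. Hence the solution and its multipliers exist. The solution lies in $X_j$ by (2). Optimality and complementarity give, for all $x_j'\in\operatorname{dom}\varphi_j$,
$$\langle n_j^{\ell+1},x_j'-x_j^{\ell+1}\rangle\le\frac{\varphi_j(x_j')-\varphi_j(x_j^{\ell+1})}\rho+\sum_{m\in M_j}\nu_m^{\ell+1}\hat c_m(x';x^\ell).\tag{12}$$

First take $x_j'=x_j^\ell$. By (5) and (7),
$$\|\Delta x_j^{\ell+1}\|^2\le(2B+1)\varepsilon\|\Delta x_j^{\ell+1}\|+\varepsilon^2.$$
Thus $\|\Delta x_j^{\ell+1}\|\le4B\varepsilon$ and $\|n_j^{\ell+1}\|\le6B\varepsilon$.

Next take the Slater point, which is within $(\kappa+1)\delta$ of $x_j^{\ell+1}$. This gives
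$$\delta\sum_{m\in M_j}\nu_m^{\ell+1}\le7B\varepsilon(\kappa+1)\delta+\varepsilon^2,$$
which proves (10).

For general $x_j'\in X_j$, put $a=\|x_j'-x_j^{\ell+1}\|$. By (2) and (10), the sum in (12) is at most
$$\tfrac\eta2\|x_j'-x_j^\ell\|^2\le\eta a^2+16\eta B^2\varepsilon^2\le\tfrac\gamma2a^2+\varepsilon^2.$$
Combining this with (5) and $\varepsilon a\le\frac\gamma2a^2+\frac{\varepsilon^2}{2\gamma}$ proves (11). ∎

The next lemma is the central step. It shows that the distance from $s^\ell$ to the feasible set contracts, up to an error of order $\varepsilon$, in every localized norm simultaneously.

**Lemma 3** *(Uniform Bounds):* The hypotheses of Lemma 2 hold for all $\ell\ge0$.

*Proof.* Let $D_i^\ell$ be the squared $\|\cdot\|_{(i)}$-distance from $s^\ell$ to $F$, and set $\Gamma=3W(\gamma)\varepsilon^2/\gamma$. We prove by induction that
$$x^\ell\in\Omega,\qquad\|r^\ell\|_\infty\le B\varepsilon,\qquad D_i^\ell\le18\Lambda^2\Gamma\quad\text{for all }i.\tag{13}$$
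Since $F\subset S$, we have $\|u_i^\ell\|^2\le D_i^\ell$. Also $18\Lambda^2\Gamma\le(B\varepsilon/2)^2$, so (13) implies $\|u^\ell\|_\infty\le B\varepsilon/2$.

Whenever $x^\ell\in X$ and $\|r^\ell\|_\infty\le\delta/2$, Lemma 1 with $e=-r^\ell$ gives a point $x^\ell+p=z^\ell+Pp\in F$. Therefore
$$D_i^\ell\le\Lambda^2\|r^\ell\|_{(i)}^2+\|u^\ell\|_{(i)}^2.\tag{14}$$
Together with (4) and (8), this proves (13) for $\ell=0$.

Assume (13) at $\ell$, and drop the superscript $\ell+1$. From $r=r^\ell+Q\Delta x$, (8) and (10), both $\|r\|_\infty$ and $\|u\|_\infty$ are at most $6B^2\varepsilon\le\delta/2$. In particular, $x\in\Omega$.

Fix $i$. For the rest of the proof, unlabeled norms and inner products are those localized at $i$. Multiply (11) by $\chi_j$ and sum over $j$. Replacing $\chi_j$ by $\omega_\alpha$ on the left costs at most $\gamma\|n\|\|x'-x\|$. Hence
$$\langle n,x'-x\rangle\le2\gamma(\|x'-x\|^2+\|n\|^2)+\Gamma,\qquad x'\in X.\tag{15}$$

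*Step 1: the step controls the distance.* Apply Lemma 1 at $x$ with $e=-u$, and put $x'=x+p$ in (15). Since $n=-\Delta z-u$ and $Qp=-u$,
$$\|u\|^2-\Lambda\|u\|\|\Delta z\|\le2\gamma\big((\Lambda^2+1)\|u\|^2+\|\Delta z\|^2\big)+\Gamma.$$
Use $2\gamma(\Lambda^2+1)\le\frac18$ and $\Lambda\|u\|\|\Delta z\|\le\frac14\|u\|^2+\Lambda^2\|\Delta z\|^2$. This gives $\|u\|^2\le3\Lambda^2\|\Delta z\|^2+2\Gamma$. Since $\Delta s=\Delta z-r$ is an orthogonal decomposition, (14) yields
$$D_i^{\ell+1}\le3\Lambda^2\|\Delta s\|^2+2\Gamma.\tag{16}$$

*Step 2: the step reduces the distance.* For $x'\in F$, splitting into components in $S$ and $S^\perp$ gives
$$\begin{gathered}
2\langle n,x'-x\rangle=2\langle\Delta s,s-x'\rangle=\|s-x'\|^2+\|\Delta s\|^2-\|s^\ell-x'\|^2,\\
\|x'-x\|^2+\|n\|^2=\|s-x'\|^2+\|\Delta s\|^2.
\end{gathered}$$
Insert these in (15), with $x'$ a nearest point of $F$ to $s^\ell$. Then
$$(1-4\gamma)(D_i^{\ell+1}+\|\Delta s\|^2)\le D_i^\ell+2\Gamma.$$

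Now use (16) and $(1-4\gamma)(1+\frac1{3\Lambda^2})\ge1+\frac1{6\Lambda^2}$ to obtain
$$\Big(1+\frac1{6\Lambda^2}\Big)D_i^{\ell+1}\le D_i^\ell+3\Gamma.$$
Hence $D_i^{\ell+1}\le18\Lambda^2\Gamma$ for every $i$. It follows that $\|u\|_\infty\le B\varepsilon/2$ and $\|r\|_\infty=\|u-u^\ell\|_\infty\le B\varepsilon$, which closes the induction. ∎

We now return to Euclidean norms. For $\ell\ge1$, the optimality conditions and (2) give
$$n^\ell=\frac{\nabla f(x^\ell)+\xi^\ell}\rho+\sum_m\nu_m^\ell\nabla\hat c_m(x^\ell;x^{\ell-1}),\qquad\xi^\ell\in\partial\psi(x^\ell)\subset E^\perp,\tag{17}$$
$$\nu_m^\ell>0,\ m\in M_j\quad\Longrightarrow\quad0\le-c_m(x^\ell)\le\tfrac L2\|\Delta x_j^\ell\|^2.\tag{18}$$
Define
$$\mathcal L^\ell=\frac{\varphi(x^\ell)}\rho+\langle u^\ell,r^\ell\rangle+\tfrac12\|r^\ell\|^2,\qquad\zeta^\ell=\Delta z^\ell+r^\ell,\qquad T_\ell=\|\Delta x^{\ell+1}\|^2+\|\Delta x^\ell\|^2.$$

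**Lemma 4** *(Energy Relations):* For $\ell\ge0$ and $\ell\ge1$, respectively,
$$\mathcal L^{\ell+1}-\mathcal L^\ell\le-\tfrac12\|\Delta x^{\ell+1}\|^2+\|r^{\ell+1}\|^2,\tag{R1}$$
$$\|\zeta^{\ell+1}\|^2+\|\Delta\zeta^{\ell+1}\|^2\le\|\zeta^\ell\|^2+2\eta T_\ell.\tag{R2}$$

*Proof.* Summing (12) with $x'=x^\ell$ gives
$$\frac{\varphi(x^{\ell+1})-\varphi(x^\ell)}\rho\le\langle n^{\ell+1},\Delta x^{\ell+1}\rangle=-\|\Delta z^{\ell+1}\|^2-\langle u^{\ell+1},\Delta r^{\ell+1}\rangle.\tag{19}$$
Using $u^{\ell+1}=u^\ell+r^{\ell+1}$, this becomes
$$\mathcal L^{\ell+1}-\mathcal L^\ell\le-\|\Delta z^{\ell+1}\|^2-\tfrac12\|\Delta r^{\ell+1}\|^2+\|r^{\ell+1}\|^2,$$
which implies (R1).

Next use (12) for the preceding round, with $x'=x^{\ell+1}$. By (2) and (10),
$$\langle n^\ell,\Delta x^{\ell+1}\rangle\le\frac{\varphi(x^{\ell+1})-\varphi(x^\ell)}\rho+\eta T_\ell.$$
With (19), this gives $-\langle\Delta n^{\ell+1},\Delta x^{\ell+1}\rangle\le\eta T_\ell$. By (7), the left side equals $\langle\Delta\zeta^{\ell+1},\zeta^{\ell+1}\rangle$, which proves (R2). ∎

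It remains to control the positive term in (R1). Multipliers can shift between members of a class while $x$ barely moves. The next proof shows that such shifts have a favorable sign.

**Lemma 5** *(Consensus Error):* Under Assumption 4, for $\ell\ge1$,
$$\|r^{\ell+1}\|^2\le4\sigma^2\|\Delta\zeta^{\ell+1}\|^2+2\eta T_\ell.\tag{R3}$$

*Proof.* Drop the superscript $\ell+1$. By (17), (3) and (10),
$$\Delta n=\Delta\xi/\rho+\sum_m\Delta\nu_m\nabla c_m(x)+e,\qquad\|e\|\le3\eta(\|\Delta x\|+\|\Delta x^\ell\|).$$

Let $I$ be the set of $m$ with $\nu_m>0$ or $\nu_m^\ell>0$. By (18), (2), (10) and (6), $c_m(x)\ge-\delta$ for $m\in I$. In each class meeting $I$, select a member with the largest value at $x$. Write $m^*$ for the member selected from the class of $m$.

Let $p$ be given by Assumption 4 for the selected constraints. Since $Qp=-r$, $p\perp\Delta\xi$ and $\Delta n=-P\Delta\zeta-r$,
$$\|r\|^2=\langle P\Delta\zeta+e,p\rangle+\sum_{m\in I}\Delta\nu_m\langle\nabla c_m(x),p\rangle.\tag{20}$$

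Because $x+p\in S$, we have $c_m(x+p)=c_{m^*}(x+p)$. If $m\in M_j$ and $m^*\in M_k$, then (2) gives
$$\langle\nabla c_m(x),p\rangle=c_{m^*}(x)-c_m(x)+o_m,\qquad|o_m|\le\tfrac L2(\|p_j\|^2+\|p_k\|^2).$$
At most $2W(\theta)$ agents lie within distance one of a given agent. Thus (10) implies
$$\sum_{m\in I}|\Delta\nu_m||o_m|\le\eta(1+2W(\theta))\|p\|^2\le\eta\Lambda^2\sigma^2\|r\|^2\le\tfrac14\|r\|^2.$$
Moreover, $c_m(x)\le c_{m^*}(x)\le0$ and $\nu_m^\ell\ge0$. Hence, by (18),
$$\sum_{m\in I}\Delta\nu_m\big(c_{m^*}(x)-c_m(x)\big)\le-\sum_m\nu_mc_m(x)\le\tfrac\eta2\|\Delta x\|^2.$$

The first inner product in (20) is at most $\frac14\|r\|^2+2\sigma^2\|\Delta\zeta\|^2+36\sigma^2\eta^2T_\ell$. Substituting the three bounds in (20) and using $72\sigma^2\eta\le1$ proves (R3). ∎

**Lemma 6** *(Sufficient Descent):* Under Assumption 4, the sequence
$$V^\ell=\mathcal L^\ell+8\sigma^2\|\zeta^\ell\|^2+\tfrac18\|\Delta x^\ell\|^2$$
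satisfies, for $\ell\ge1$,
$$V^{\ell+1}-V^\ell\le-\|r^{\ell+1}\|^2-\tfrac14\|\Delta x^{\ell+1}\|^2.\tag{21}$$

*Proof.* Add (R1), $8\sigma^2$ times (R2), and twice (R3). This gives
$$V^{\ell+1}-V^\ell\le-\|r^{\ell+1}\|^2-\tfrac38\|\Delta x^{\ell+1}\|^2-\tfrac18\|\Delta x^\ell\|^2+20\sigma^2\eta T_\ell.$$
By (6), $20\sigma^2\eta\le\frac18$. ∎

### C. Convergence Guarantees

**Theorem 1** *(Network-Size-Independent Convergence):* Let Assumptions 1–3 hold. There are $\varepsilon_0,\rho_0,C>0$, depending only on $L,H,\delta,\kappa,W$, and on $\sigma$ when Assumption 4 is imposed, with the following property. Suppose that
$$\rho\ge\rho_0,\qquad x^0\in X,\qquad y^0\in S^\perp,\qquad\|r^0\|_\infty\le\varepsilon_0,\qquad\|y^0\|_\infty\le\rho\varepsilon_0,$$
and define $\varepsilon$ by (4). Then iteration (1) is well defined, and the following statements hold.

**(i)** For every round $\ell\ge1$, agent $i$ and constraint $m$, we have $x_i^\ell\in X_i$ and
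$$\|r_i^\ell\|\le C\varepsilon,\qquad c_m(z^\ell)\le C\varepsilon,\qquad\|y_i^\ell\|+\sum_{m'\in M_i}\lambda_{m'}^\ell\le C\rho\varepsilon.$$

**(ii)** If $G<\infty$, $x^0\in F$ and $y^0=0$, then for every $k\ge1$,
$$\frac1{kN}\sum_{\ell=1}^kR_\ell^2\le C_G\Big(\frac\rho k+\frac1\rho\Big),$$
where $C_G$ depends additionally on $G$.

**(iii)** Under Assumption 4, every limit point of the bounded sequence $(x^\ell,y^\ell,\lambda^\ell)$ is a KKT point. Moreover,
$$\frac1N\sum_{\ell=1}^\infty R_\ell^2\le C(\rho+\rho^2\varepsilon^2),\qquad\varphi(x^\ell)\le\varphi(x^0)+CN\rho\varepsilon^2.$$
In particular, if $x^0\in F$ and $y^0=0$, then $R_\ell/\sqrt N\le\tau$ in all but at most $C\rho/\tau^2$ rounds.

**(iv)** If Assumption 4 holds and $\varphi$ and all $c_m$ are semialgebraic, then $(x^\ell,z^\ell,y^\ell)$ has finite length and converges.

*Proof.* Choose $\varepsilon_0$ small and then $\rho_0\ge\max\{1,H/\varepsilon_0^2\}$ large enough for (6) to hold. This choice involves only the listed quantities. Below, $C$ and $C_G$ may increase from line to line.

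*Part (i)* follows from Lemmas 2 and 3 and from (2).

For the remaining parts, (7), (17), (3) and (10) give
$$\Big\|\frac{\nabla f(x^\ell)+\xi^\ell}\rho+\sum_m\nu_m^\ell\nabla c_m(x^\ell)+u^\ell\Big\|\le2\|\Delta x^\ell\|.\tag{22}$$
Together with (18), this yields
$$R_\ell^2\le5\rho^2(\|r^\ell\|^2+\|\Delta x^\ell\|^2).\tag{23}$$

*Part (ii).* Here $\varepsilon\le G/\rho$ and $L/\rho\le\eta\le C_G/\rho$. Let $\Sigma=\sum_{\ell=1}^k\|\Delta x^\ell\|^2$. Summing (R2) gives
$$\sum_{\ell=1}^{k-1}\|\Delta r^{\ell+1}\|^2\le\|\zeta^1\|^2+4\eta\Sigma,$$
where $\|\zeta^1\|^2\le CN\varepsilon^2$. Since $r^\ell=\Delta u^\ell$, summation by parts and $ab\le a^2/(16\eta)+4\eta b^2$ give
$$\sum_{\ell=1}^k\|r^\ell\|^2=\langle r^k,u^k\rangle-\sum_{\ell=1}^{k-1}\langle\Delta r^{\ell+1},u^\ell\rangle\le\frac\Sigma4+C_GN\Big(\frac1\rho+\frac k{\rho^3}\Big).$$
Summing (R1) gives $\Sigma/2\le C_GN/\rho+\sum_{\ell=1}^k\|r^\ell\|^2$. Hence both $\Sigma$ and $\sum_{\ell=1}^k\|r^\ell\|^2$ are at most $C_GN(\rho^{-1}+k\rho^{-3})$. Now apply (23).

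*Part (iii).* By (R1) and Lemmas 2 and 3,
$$V^1\le\varphi(x^0)/\rho+CN\varepsilon^2,\qquad V^\ell\ge\varphi(x^\ell)/\rho-CN\varepsilon^2.$$
Since $V^\ell$ is nonincreasing, the cost bound follows. Summing (21) and using $\varphi(x^0)-\varphi(x^\ell)\le NH$ and (23) gives the residual bound. For a feasible start with $y^0=0$, we have $\rho\varepsilon^2\le H$, which gives the count of rounds.

In particular, $r^\ell\to0$ and $\Delta x^\ell\to0$. The graph of $\partial\varphi$ is closed, so passing to the limit in (22) and (18) shows that every limit point is a KKT point.

*Part (iv).* Define the lower semicontinuous semialgebraic function
$$\Psi(x,u,p,b)=\frac{\varphi(x)}\rho+\langle u,Qx\rangle+(\tfrac12+8\sigma^2)\|Qx\|^2+8\sigma^2\|Pp\|^2+\tfrac18\|p\|^2+\iota(x,b),$$
where $\iota$ is the indicator of $\{c_m(x)+b_m^2\le0\text{ for all }m\}$. Put
$$b_m^\ell=\big(\hat c_m(x^\ell;x^{\ell-1})-c_m(x^\ell)\big)^{1/2},\qquad q^\ell=(x^\ell,u^\ell,\Delta x^\ell,b^\ell).$$
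Then $\Psi(q^\ell)=V^\ell$. The function $\sum_m\nu_m^\ell(c_m(x)+b_m^2)$ lies below $\iota$ and equals it at $(x^\ell,b^\ell)$. Its gradient there is therefore a regular subgradient of $\iota$.

Let $g_\ell=\|\Delta x^\ell\|+\|r^\ell\|$. By (22), the bound $b_m^\ell\le\sqrt{L/2}\,\|\Delta x^\ell\|$ and (21), there is $C'$ such that
$$\operatorname{dist}(0,\partial\Psi(q^\ell))\le C'g_\ell,\qquad V^\ell-V^{\ell+1}\ge g_{\ell+1}^2/8.\tag{24}$$

By (17), the subgradients $\nabla f(x^\ell)+\xi^\ell$ are bounded. Convexity and lower semicontinuity then show that $\varphi$ is continuous along convergent subsequences of $x^\ell$. Thus $\Psi$ equals $V^\infty=\lim V^\ell$ on the compact set $Z$ of limit points of $q^\ell$.

We use the uniformized KL inequality [13, Thm. 3 and Lemma 6], which applies to any proper lower semicontinuous semialgebraic function that is constant on a compact set. It provides $t_0>0$ and a continuous concave function $\vartheta:[0,t_0)\to[0,\infty)$, with $\vartheta'>0$ on $(0,t_0)$, such that
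$$\vartheta'(\Psi(q)-V^\infty)\operatorname{dist}(0,\partial\Psi(q))\ge1$$
for all $q$ near $Z$ with $0<\Psi(q)-V^\infty<t_0$.

If some $V^\ell$ equals $V^\infty$, all later $g_\ell$ vanish. Otherwise, put $\vartheta_\ell=\vartheta(V^\ell-V^\infty)$ for large $\ell$. Concavity and (24) give $g_{\ell+1}^2\le8C'g_\ell(\vartheta_\ell-\vartheta_{\ell+1})$, so
$$2g_{\ell+1}\le g_\ell+8C'(\vartheta_\ell-\vartheta_{\ell+1}).$$
Hence $\sum_\ell g_\ell<\infty$. Since $\Delta y^\ell=\rho r^\ell$, the claim follows. ∎

**Remark 1** *(Comparison with [1]):* For Lipschitz costs, $x^0\in F$ and $y^0=0$, part (i) bounds every agent's multipliers by $CG$, uniformly in $N$, $\rho$ and $\ell$. It also bounds every $c_m(z^\ell)$ by $CG/\rho$, whenever the method is stopped. The costs may be linear and the Lagrangian indefinite. The two sets of hypotheses are not nested, since [1] allows any $\rho>0$ and imposes no constraint qualification.

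## IV. Application to Distributed Covariance Steering

Section IV-A writes the three DCS safety constraints in a common form. Section IV-B then applies Theorem 1.

### A. Problem Transformation

In [1], agent $i$ chooses feed-forward controls $v_i$, feedback gains $K_i$ and, in PCC-DCS, nonnegative confidence radii. Its cost is a sum of nonnegative convex quadratics in $v_i$ and in $K_i$, and is strongly convex in $v_i$. The terminal mean constraint is affine in $v_i$. The remaining convex constraints involve only the agent's own gains and radii.

Consider a pair of agents, or an agent and an obstacle, at one time step. Their relative position has mean $q(x)$ and covariance $\Theta(x)\Theta(x)^\top$, with $q$ and $\Theta$ affine. Define
$$\pi(x,a)=\bar s(x)+\beta\|\Theta(x)^\top a\|-a^\top q(x),\qquad c(x)=\min_{\|a\|=1}\pi(x,a).\tag{25}$$
We use the model $\hat c(x';x)=\pi(x',a(x))$, where $a(x)$ attains the minimum.

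For MC-DCS and PCC-DCS, $\beta=0$ and $\bar s$ is the safety distance plus the fixed or variable radii. Then $a=q/\|q\|$, and $\hat c$ is exactly the linearization used in [1].

For FCC-DCS, $\bar s$ is the safety distance and $\beta>0$ is the Gaussian quantile. Each inequality $\pi(\cdot,a)\le0$ is one of the sufficient conditions for the chance constraint in [1, Props. 1–2], and $c\le0$ describes their union. Using $a(x^\ell)$ specifies how the approximation points are recomputed. KKT points for FCC-DCS below refer to the constraint $c\le0$.

**Proposition 2** *(Regularity of the Safety Models):* Suppose that $\Omega$ is compact and $\bar s>0$ on $F$. If $\beta>0$, suppose also that $\Theta\Theta^\top\succ0$ on $F$. Then the models above satisfy Assumption 2 for small $\delta$ and large $L$.

*Proof.* Fix $x\in F$. The function $h(a)=\pi(x,a)-\bar s(x)$ is convex and positively homogeneous, and its minimum on the unit sphere is at most $-\bar s(x)<0$. The minimizer is unique, since normalizing the midpoint of two minimizers would give a smaller value.

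Along a great circle through the minimizer $a$, with unit tangent $t$, the second derivative of $h$ is $t^\top\nabla^2h(a)t-h(a)>0$. By the implicit function theorem and compactness of the sphere, $a(\cdot)$ and $c$ are smooth on a neighborhood of $F$. For small $\delta$, this neighborhood contains $\Omega$.

There, $\nabla c(x)=\nabla_x\pi(x,a(x))$, and (3) follows by compactness. The nonnegative function $\hat c(\cdot\,;x)-c$ vanishes together with its gradient at $x$. Taylor's theorem therefore gives (2) when $\|x_i'-x_i\|$ is below a fixed radius. Beyond that radius, (2) follows because $c$ and the functions $\pi(\cdot,a)$ have a common global Lipschitz constant. ∎

### B. Guarantees for the DCS Methods

In this subsection, *LICQ* means that at every feasible point the active constraints $c_m$, each class counted once, have linearly independent derivatives along variations of $v$ that preserve the terminal means. Ratios between different penalty parameters are kept fixed and absorbed by rescaling the variables.

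**Corollary 1** *(FCC-, PCC- and MC-DCS):* Add a ball constraint on each agent's own $v_i$, counted among the $c_m$, and bounded box constraints on its own gains and radii. Assume LICQ. For FCC-DCS, assume also that $\Theta\Theta^\top\succ0$ on $F$, and use the directions $a(x^\ell)$. Then all conclusions of Theorem 1 apply. In particular, for every sufficiently large $\rho$ and every feasible start with $y^0=0$, the iterates $(x^\ell,y^\ell)$ converge to a KKT pair.

*Proof.* Place the terminal constraints and the convex constraints on gains and radii in $\psi_i$. For PCC-DCS, minimize out $K_i$. For MC-DCS, the gain problem decouples. Each $\varphi_i$ is bounded on $X_i$ and depends only on the agent's own variables. On $\Omega$, each copy of a coordinate is within $2\delta$ of its owner's value, so Assumption 1 holds. Proposition 2 gives Assumption 2.

Let $E_i$ consist of the directions that fix the agent's own gains, radii and terminal mean. Subtracting the owners' values from all copies shows that $E+S=\mathbb R^n$. The space $E\cap S$ consists of the variations in the definition of LICQ, so Proposition 1 applies. All data are semialgebraic. ∎

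**Corollary 2** *(MC-DCS without Added Bounds):* Assume LICQ for the safety constraints. For each feasible $x^0$ and all sufficiently large $\rho$, MC-DCS started at $x^0$ with $y^0=0$ converges to a KKT pair. LICQ holds for almost every choice of the positive distances $\bar s$, one per class.

*Proof.* For each set of safety constraints from distinct classes, apply Sard's theorem to the vector of their distances $\|q\|$. This map is smooth wherever these distances are nonzero, within the affine space of consensus points satisfying the terminal constraints. This proves the last statement.

Now add the constraints $\varphi_i(x_i)\le\bar J_i$, with $\bar J_i>\varphi(x^0)+1$, where $\varphi_i$ is the quadratic mean cost. By LICQ, the feasible points with a given set of active safety constraints form a smooth manifold. Sard's theorem on these finitely many manifolds lets us choose the $\bar J_i$ so that LICQ still holds.

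The argument of Corollary 1 applies to this bounded problem, with $G<\infty$. Theorem 1(iii) gives
$$\varphi(x^\ell)\le\varphi(x^0)+CNG^2/\rho\le\varphi(x^0)+1$$
for large $\rho$. Since the costs are nonnegative, the added constraints are inactive at every iterate and at the limit. The subproblems are convex, so removing these constraints does not change the run. ∎

## V. Examples

The first example is a family with constants independent of $N$. The other two show that the restrictions in Theorem 1 are needed.

**Example 1** *(Arbitrarily Large Teams):* Index the agents by a finite subset of $\mathbb Z^2$, and use their planar positions at $T$ time steps as variables. Each cost is the sum of squared displacements. At each step, every agent is confined to a disc of radius $R$, and its consecutive discs are a bounded distance apart. It may share the disc with one lattice neighbor, from which it must keep a distance $\bar s\in(0,2R)$. Partners hold copies of each other's positions at that step. The pairing can change over time, so the whole team can be coupled.

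Within one disc, the active gradients can be dependent only if the agents touch while at antipodal boundary points. This is excluded by $\bar s<2R$, so Proposition 1 applies to each disc. The constraints and the space $S$ split into translates of these single-disc systems. Assumptions 3–4 therefore hold with the single-disc constants, after multiplying $\kappa$ by $\sqrt T$. The quantities $L,H,G,W$ are also uniform. Thus one penalty and one bound on the number of rounds serve every $N$.

**Example 2** *(Penalty and Initialization):* Two agents share $(a,b)\in\mathbb R^2$. Agent 1 has cost $a$ and constraints $-\frac12\le a\le2$ and $1-a^2-b\le0$. Agent 2 has zero cost and constraints $-1\le b\le0$. Proposition 1 applies.

Start at the feasible point $(\frac32,0)$ with $y^0=0$ and $\rho\le1/17$. The first linearization is $b\ge\frac{13}4-3a$. After eliminating $b$, the scaled objective of agent 1 has derivative $1/\rho-65/4>0$ at $a=-\frac12$. Hence its first iterate has $a=-\frac12$.

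Let $t$ be the $a$-entry of $z$ plus $\frac12$, and let $w$ be the $a$-entry of $u_1$. While agent 1 returns $a=-\frac12$, these evolve from $(2,0)$ by
$$(t,w)\mapsto\tfrac12(t+w,\ w-t).$$
Thus $t-w\le2$. The next linearized constraint is $b\ge\frac54+a$, which is preserved by lowering $a$. The scaled objective has $a$-derivative at least $1/\rho-(t-w)>0$. Therefore agent 1 keeps $a=-\frac12$ and $b\ge\frac34$ forever, while agent 2 has $b\le0$. Consensus is never reached.

If the agents instead start at the locally feasible points $(-\frac12,\frac34)$ and $(-\frac12,0)$, then $(t,w)$ remains zero. The same failure then occurs for every $\rho>0$.

**Example 3** *(Network Growth):* Each node $i$ of a complete ternary tree of depth $D$ owns a scalar $t_i$, with cost $t_i$ and constraint $t_i^2\le1$. Each non-root node also holds a copy of its parent's scalar, and $\psi_i$ forces $t_i$ to equal half of that copy. For small $\delta$, only the root constraint can be nearly active on $\Omega$.

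Choose the root displacement to be $-\delta t_{\rm root}$ in Assumption 3 and zero in Assumption 4. The remaining corrections solve a recursion $v_i=\frac12v_{{\rm parent}(i)}+O(\|e_i\|)$, with $e=-Qx$ in the second case. The map $v\mapsto(\frac12v_{{\rm parent}(i)})_i$ has norm $\frac12$ in the maximum norm and $\sqrt3/2$ in the Euclidean norm. Hence Assumptions 1–4 hold with $G=1$ and constants independent of $D$.

On $F$, however, the cost equals $t_{\rm root}\sum_{k=0}^D(3/2)^k$. The root multiplier at every KKT point is therefore $\frac12\sum_{k=0}^D(3/2)^k$. Thus the dependence on $W$ in Theorem 1(i) cannot be replaced by a dependence on the maximum degree.

## VI. Conclusion

For a large fixed penalty and a nearly feasible start, iteratively linearized consensus ADMM can be analyzed through constraint qualifications, without strong convexity or assumptions on its multipliers. When these qualifications are uniform and the network grows subexponentially, the penalty threshold, the per-agent bounds and the $O(\tau^{-2})$ root-mean-square complexity are independent of the number of agents. The constants are conservative and deteriorate as the active constraints approach dependence. Open questions include stationarity rates for the worst agent and local rules for choosing the penalty.
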